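\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ozn}[thm]{Definition}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title[The price of normal measurement errors in the Cox model]
{The exact price of normal measurement errors\\ in the Cox proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Cox model with normal measurement errors, an unknown covariate distribution and finite follow-up. Let $\theta^2$ be the error variance of the linear predictor. Up to a power of $\theta$, the asymptotic variance of the corrected estimator in Kukush and Chernova (2017) [arXiv:1703.10940] grows like $e^{\theta^2}$. We ask how much of this growth is unavoidable, and show that the answer is $e^{\theta^2/8}$. First we prove a lower bound of this size, with a universal constant. Then we construct an explicit estimator that attains the exponent $1/8$. For a bounded scalar covariate, the efficient information is asymptotic to $c\,\theta^{-5}e^{-\theta^2/8}$, and we find the constant $c$.
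\end{abstract}
\maketitle

\section{Introduction}

Let a lifetime $T$ follow the model of Cox \cite{Cox}: given a covariate $X\in\R^m$, its hazard rate is
$$\lambda_0(t)\exp(\beta_0^TX).$$
A censor $C$ takes values in a finite interval $[0,\tau]$, and the covariate is recorded with an additive error $U$. Thus one observation is
$$O=(Y,\Delta,W),\qquad Y=\min\{T,C\},\quad \Delta=1_{\{T\le C\}},\quad W=X+U.$$
Here $(T,X)$, $C$ and $U$ are independent. The law of $U$ is known, and the laws of $X$ and $C$ are not.

Given $n$ independent observations, Kukush and Chernova \cite{KC} maximize the corrected log-likelihood of Augustin \cite{Aug},
$$\frac1n\sum_{i=1}^n\left[\Delta_i\big(\log\lambda(Y_i)+\beta^TW_i\big)-\frac{\exp(\beta^TW_i)}{M_U(\beta)}\int_0^{Y_i}\lambda(t)\,dt\right],\qquad M_U(\beta)=\E e^{\beta^TU}.$$
The maximum is taken over $\beta$ in a compact set $\Theta_\beta$ and over nonnegative $L$-Lipschitz functions $\lambda$. Extending \cite{KBFU,ChK}, they obtain a consistent estimator and an asymptotically normal modification of it. The second result needs twice the exponential moments of the first, because the limit covariance contains the factor $M_U(2\beta_0)/M_U(\beta_0)^2$. For $U\sim N(0,\Sigma)$ this factor equals
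$$e^{\theta^2},\qquad\text{where}\quad \theta^2:=\beta_0^T\Sigma\beta_0 .$$
It is about $55$ for $\theta=2$ and about $8100$ for $\theta=3$. In linear regression, by contrast, measurement error costs only a power of the error variance. Is the exponential factor a defect of the estimator or a property of the model?

We show that it is partly each. The smallest possible asymptotic variance is exponentially large, but its exponent is $\theta^2/8$. So on the logarithmic scale, the variance of the corrected estimator is the eighth power of what is necessary. The lower bound holds in every dimension and for every coefficient. For a bounded scalar covariate we also find the power of $\theta$ and the constant.

Other standard estimators share the factor $e^{\theta^2}$. It appears in the limit law, found by Kong and Gu \cite{KG}, of the corrected score estimator of Nakamura \cite{Nak}. Song and Huang \cite{SH} note that the conditional score estimator of Tsiatis and Davidian \cite{TD} is asymptotically equivalent to the latter. Further unbiased estimating functions are given by Buzas \cite{Buz} and, with a free weight function and a parametric baseline, by Martin-Magniette and Taupin \cite{MT}. Tsiatis and Ma \cite{TM} describe the efficient score of a measurement error model through an integral equation, and Xu, Li and Song \cite{XLS} construct locally efficient estimators for proportional hazards. To our knowledge, the growth of the information bound with the size of the error has not been determined.

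The closest idea is due to Stefanski and Carroll \cite{SC}. In a canonical generalized linear model with response $Y$, the statistic $W+Y\Sigma\beta$ is complete and sufficient for $X$. For logistic regression, a factor $e^{-\theta^2/8}$ can be read off from their efficient score, and our estimator borrows their shifts $\pm\Sigma\beta/2$. In the Cox model the failure time also carries information about $X$, so this reduction is not available. We use instead that the Cox likelihood is an entire function of the linear predictor with period $2\pi i$.

Section 2 contains the lower bound, and Section 3 the new estimator. In Section 4 we find the exact asymptotics for a scalar covariate. Section 5 is a summary.

\section{Lower bound for the asymptotic variance}

We work under the assumptions of the asymptotic normality theorem in \cite{KC}, specialized to normal errors and $\beta_0\ne0$.
\begin{enumerate}
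\item[(i)] $\lambda_0$ is positive on $[0,\tau]$, with Lipschitz constant less than $L$, and $\beta_0\neq0$ is an interior point of $\Theta_\beta$.
\item[(ii)] $U\sim N(0,\Sigma)$, where $\Sigma$ is known and positive definite.
\item[(iii)] $\Cov X$ is positive definite, and $\E e^{2D\|X\|}<\infty$ for some $D>\max_{\Theta_\beta}\|\beta\|$.
\item[(iv)] $\Prob(C>0)=1$, and $\tau<\infty$ is the right endpoint of the law of $C$.
\end{enumerate}
Put
$$\xi=\beta_0^TX,\qquad \gamma=\Sigma\beta_0/\theta^2,\qquad \Lambda_0(t)=\int_0^t\lambda_0,\qquad R(t)=1_{\{Y\ge t\}},\qquad N(t)=\Delta1_{\{Y\le t\}}.$$
The process $\M(t)=N(t)-e^{\xi}\Lambda_0(Y\wedge t)$ is a martingale given $(X,C,U)$. Integrals in time are over $[0,\tau]$ unless limits are shown. The letter $K$ denotes positive constants, which may change from line to line.

Let $\E_x$ be the expectation given $X=x$. Let $p_x$ and $p$ be the conditional and the marginal density of $O$. If $A$ is a ball with $\Prob(X\in A)>0$, then by Jensen's inequality
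$$\int \frac{p_x^2}{p}\le \frac1{\Prob(X\in A)}\sup_{x'\in A}\int\frac{p_x^2}{p_{x'}}<\infty .$$
Hence $p_x/p$ is square integrable, and $\E_x|\psi|<\infty$ for every $x$ and every square integrable $\psi=\psi(O)$.

\begin{ozn}
Let $\dot\ell=\E[X\M(\tau)\mid O]$ be the score for $\beta$. Let $\T$ be the closed linear span in $L^2$ of the nuisance scores
$$\E\Big[\int c\,d\M\ \Big|\ O\Big],\quad c\ \text{Lipschitz},\qquad\text{and}\qquad \frac{p_x}{p}-1,\quad x\in\R^m .$$
The efficient score $\ell^*$ is $\dot\ell$ minus its projection on $\T$. The \emph{efficient information} is $I=\E\,\ell^*\ell^{*T}$.
\end{ozn}

These nuisance scores come from the paths $\lambda_0(1+\epsilon c)$ and $(1-\epsilon)F_X+\epsilon\delta_x$, where $F_X$ is the law of $X$. A centered $\psi$ is orthogonal to the second family if and only if $\E_x\psi=0$ for all $x$. So $\T$ contains the usual scores $\E[h(X)\mid O]$, $\E h(X)=0$. The likelihood factorizes, so scores for the law of $C$ are orthogonal to $\dot\ell$ and $\T$ and do not affect $I$.

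Combining these paths gives a tangent set that is a convex cone. Suppose that $I$ is nonsingular. By \cite[Theorems 25.20, 25.21 and Lemma 25.25]{vdV}, the limit law of any regular estimator of $\beta_0$ is then a convolution with $N(0,I^{-1})$. Moreover, $b^TI^{-1}b$ bounds from below the local asymptotic minimax quadratic risk of an arbitrary estimator of $b^T\beta_0$.

In the other direction, suppose that the components of a vector $\psi$ are orthogonal to $\T$ and that $B=\E\psi\dot\ell^{\,T}$ is nonsingular. Then $B=\E\psi\ell^{*T}$, and the Cauchy--Schwarz inequality shows that $I$ is nonsingular and
\begin{equation}\label{CS}
I^{-1}\preceq B^{-1}\,\E\psi\psi^T\,B^{-T}.
\end{equation}

To produce such $\psi$, write $W^\pm=W\pm\Sigma\beta/2$, with $\beta=\beta_0$ unless another value is shown. A shift of the normal density gives, for every $\beta$,
\begin{equation}\label{shift}
\E_x\big[e^{\beta^TW^-}f(W^-)\big]=e^{\beta^Tx}\,\E_xf(W^+).
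\end{equation}

\begin{lem}\label{unb}
Let $|h(t,w)|\le K(1+\|w\|)$, and put
$$\psi_h=\Delta\,h(Y,W^+)-e^{\beta_0^TW^-}\int_0^Yh(t,W^-)\,d\Lambda_0(t).$$
Then $\psi_h\in L^2$ and $\E_x\psi_h=0$ for all $x$. If $|c(t,x)|\le K(1+\|x\|)$, then
$$\E\Big[\psi_h\int c(t,X)\,d\M(t)\Big]=\int\E\big[R(t)e^{\beta_0^TW^-}h(t,W^-)c(t,X)\big]\,d\Lambda_0(t).$$
\end{lem}
\begin{proof}
Square integrability follows from (ii) and (iii). Put $H(t,x)=\E_xh(t,W^+)$. By (\ref{shift}),
$$\E[\psi_h\mid X,T,C]=\int H(t,X)\,d\M(t).$$
This has mean zero given $X$. Its covariance with $\int c\,d\M$ is $\int\E[Re^{\xi}Hc]\,d\Lambda_0$, and it remains to apply (\ref{shift}) again.
\end{proof}

For $r\in\{1/2,1\}$ define
$$\bar x_r(t)=\frac{\E\big[X\exp(r\xi-e^\xi\Lambda_0(t))\big]}{\E\exp(r\xi-e^\xi\Lambda_0(t))},\qquad M_r=\int\E\big[Re^{r\xi}(X-\bar x_r)(X-\bar x_r)^T\big]\,d\Lambda_0 .$$
Both matrices $M_r$ are positive definite. The choice $h(t,w)=w-\Sigma\beta_0/2-\bar x_1(t)$ gives the estimating function of \cite{KC},
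\begin{equation}\label{zeta}
\zeta=\Delta\big(W-\bar x_1(Y)\big)-e^{\beta_0^TW-\theta^2/2}\int_0^Y(W-\Sigma\beta_0-\bar x_1)\,d\Lambda_0 .
\end{equation}
By Lemma \ref{unb}, $\zeta\perp\T$ and $\E\zeta\dot\ell^{\,T}=M_1$. In particular, $I$ is nonsingular. Put
$$V^{cor}=M_1^{-1}\,\E\zeta\zeta^T\,M_1^{-1}.$$
This is the sandwich matrix of the corrected score, cf.\ \cite{KG}. The limit covariance stated in \cite[Section 3]{KC} is $4V^{cor}$. A constant factor plays no role in our comparisons, and we use the smaller matrix.

The next lemma is the key observation.

\begin{lem}\label{per}
Let $\psi\in L^2$ satisfy $\E_x\psi=0$ for all $x\in\R^m$, and put $\eta=\beta_0^TU/\theta^2$. Then for every $x$ and every bounded measurable function $\varpi$ of period $1$,
$$\E_x[\psi\,\varpi(\eta)]=0\qquad\text{and}\qquad\E_x\big[\psi\,(\M(\tau)+\eta)\big]=0 .$$
\end{lem}
\begin{proof}
Fix $x$. Since $\beta_0^T\gamma=1$, for real $\alpha$ we have
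$$\frac{p_{x+\alpha\gamma}}{p_x}=e^{-\alpha^2/(2\theta^2)}Z(\alpha),\qquad Z(\alpha):=\exp\Big(\alpha(\eta+\Delta)-(e^\alpha-1)e^{\beta_0^Tx}\Lambda_0(Y)\Big).$$
Thus $\E_x[\psi Z(\alpha)]=0$ on the real line. Because $\Lambda_0(Y)\le\Lambda_0(\tau)<\infty$, for complex $\alpha$ with $|\alpha|\le r$ we have $|Z(\alpha)|\le K(Z(r)+Z(-r))$, where $K$ depends on $r$ and $x$. Also $\E_{x\pm r\gamma}|\psi|<\infty$. Hence $\alpha\mapsto\E_x[\psi Z(\alpha)]$ is entire, and it vanishes identically.

Its derivative at $0$ gives the second assertion. At $\alpha=2\pi ij$, $j\in\mathbb Z$, we have $Z(\alpha)=e^{2\pi ij\eta}$. So the finite signed measure $A\mapsto\E_x[\psi1_{\{\eta\bmod1\in A\}}]$ has zero Fourier coefficients. This gives the first assertion.
\end{proof}

\begin{thm}\label{low}
Assume (i)--(iv), and let $\theta\ge1$. Then
$$I^{-1}\succeq\frac{\theta}{3}\,e^{\theta^2/8}\,(\Cov X)^{-1}.$$
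\end{thm}
\begin{proof}
Fix $b\in\R^m$ and put $\psi=b^T\ell^*$. Let $\hat\eta$ be the integer nearest to $\eta$. The difference $\eta-\hat\eta$ is a bounded periodic function of $\eta$, so Lemma \ref{per} gives
$$\E_x[\psi\M(\tau)]=-\E_x[\psi\hat\eta].$$
The choice $c\equiv1$ shows that $\E[\psi\M(\tau)]=0$. Therefore
$$b^TIb=\E\big[\psi\,b^T(X-\E X)\M(\tau)\big]=-\E\big[\psi\,b^T(X-\E X)\,\hat\eta\big].$$
Now $\E\psi^2=b^TIb$, and $\hat\eta$ is independent of $X$. By the Cauchy--Schwarz inequality, $I\preceq\E\hat\eta^2\cdot\Cov X$. Finally, $\eta\sim N(0,\theta^{-2})$, so the usual normal tail bound yields
$$\E\hat\eta^2=\sum_{j\ge1}(2j-1)\Prob\big(|\eta|\ge j-\tfrac12\big)\le\sqrt{\frac8\pi}\,\frac{e^{-\theta^2/8}}{\theta}\sum_{j\ge1}e^{-j(j-1)\theta^2/2}\le\frac3\theta\,e^{-\theta^2/8}.\qedhere$$
\end{proof}

The bound depends on $\Sigma$ only through $\theta$. So it applies even to the coefficient of a covariate that is measured almost exactly.

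The bound does not depend on $\tau$, yet it needs $\tau<\infty$. Indeed, the proof uses only $c\equiv1$, so it remains valid when $\lambda_0$ is known up to a constant factor. If in that submodel there is no censoring and $\Lambda_0(\infty)=\infty$, then $-\log\Lambda_0(T)$ equals $\beta_0^TX$ plus an independent Gumbel variable. This is a linear errors-in-variables model, in which adjusted least squares has asymptotic variance $O(1+\|\Sigma\|^2)$.

\section{Construction of an estimator with the optimal exponent}

From now on we add a standard condition.
\begin{enumerate}
\item[(v)] $\Prob(C=\tau)>0$.
\end{enumerate}
Let $\rho(u)=e^u/(1+e^u)$. With $W_i^\pm=W_i\pm\Sigma\beta/2$, put
$$\bar w_n(t,\beta)=\frac{\sum_jR_j(t)\rho(\beta^TW_j^-)W_j^-}{\sum_jR_j(t)\rho(\beta^TW_j^-)},\qquad
\Psi_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\,\rho(-\beta^TW_i^+)\big(W_i^+-\bar w_n(Y_i,\beta)\big).$$
All weights here are bounded, and there is no tuning parameter.

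\begin{ozn}
Let $\hat\beta_n$ be a $\sqrt n$-consistent estimator, for instance the modified corrected estimator of \cite{KC}. The \emph{logistically weighted estimator} is
$$\tilde\beta_n=\hat\beta_n-\Psi_n'(\hat\beta_n)^{-1}\Psi_n(\hat\beta_n).$$
If the Jacobian $\Psi_n'(\hat\beta_n)$ is singular, we put $\tilde\beta_n=\hat\beta_n$.
\end{ozn}

Let $\bar w(t,\beta)$ be obtained from $\bar w_n(t,\beta)$ by replacing the sums with expectations, and write $\bar w(t)=\bar w(t,\beta_0)$. Put
\begin{align*}
\tilde\psi&=\Delta\rho(-\beta_0^TW^+)\big(W^+-\bar w(Y)\big)-\rho(\beta_0^TW^-)\int_0^Y(W^--\bar w)\,d\Lambda_0,\\
B&=\int\E\big[R\,\rho(\beta_0^TW^-)(W^--\bar w)X^T\big]\,d\Lambda_0 .
\end{align*}

\begin{thm}\label{clt}
Assume (i)--(v). If $B$ is nonsingular, which is always so for $m=1$, then
$$\sqrt n(\tilde\beta_n-\beta_0)\xrightarrow{d}N(0,\tilde V),\qquad\tilde V:=B^{-1}\,\E\tilde\psi\tilde\psi^T\,B^{-T}\succeq I^{-1}.$$
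\end{thm}
\begin{proof}
1. Since $e^u\rho(-u)=\rho(u)$, we have $\tilde\psi=\psi_h$ with $h(t,w)=\rho(-\beta_0^Tw)(w-\bar w(t))$. By Lemma \ref{unb}, $\tilde\psi\perp\T$ and $\E\tilde\psi\dot\ell^{\,T}=B$. So $\tilde V\succeq I^{-1}$ by (\ref{CS}).

Let $m=1$ and reweight the law of $(X,W^-)$ by $R(t)\rho(\beta_0W^-)$. The conditional laws of $W^-$ given $X=x$ then form an exponential family with natural parameter $x/\Sigma$. Their mean increases strictly in $x$, so the reweighted covariance of $W^-$ and $X$ is positive. Hence $B>0$.

2. After division by $n$, the sums in $\bar w_n$ and their derivatives in $\beta$ are averages of terms $R(t)f(W,\beta)$. Here $f$ is continuous and dominated by $K(1+\|W\|^2)$. These averages converge a.s.\ uniformly on $[0,\tau]\times\Theta_\beta$, and by (v) the limit of the denominator is bounded away from zero. Thus $\Psi_n$ and $\Psi_n'$ converge a.s.\ uniformly to a $C^1$ function $\Psi$ and to its derivative, where
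\begin{align*}
\Psi(\beta)&=\int\E\big[R\,e^{\xi}\rho(-\beta^TW^+)(W^+-\bar w(t,\beta))\big]\,d\Lambda_0\\
&=\int\E\big[R\,(e^{(\beta_0-\beta)^TX}-1)\rho(\beta^TW^-)(W^--\bar w(t,\beta))\big]\,d\Lambda_0 .
\end{align*}
The second line uses (\ref{shift}) and the definition of $\bar w(t,\beta)$. By dominated convergence, $\Psi'(\beta_0)=-B$.

3. At $\beta=\beta_0$ write
$$a_n(t)=\frac1n\sum_iR_i(t)\rho(\beta_0^TW_i^-),\qquad e_i(t)=R_i(t)\rho(\beta_0^TW_i^-)(W_i^--\bar w(t)),$$
$$d\mu_j=\rho(-\beta_0^TW_j^+)\,dN_j-R_j\,\rho(\beta_0^TW_j^-)\,d\Lambda_0 .$$
Then $\E e_i(t)=0$, and $\E\mu_j=0$ by Lemma \ref{unb}. The total variation of $\mu_j$ is at most $1+\Lambda_0(\tau)$. Direct substitution gives
$$\Psi_n(\beta_0)-\frac1n\sum_i\tilde\psi_i=-\frac1{n^2}\sum_{i,j}\int\frac{e_i}{a_n}\,d\mu_j .$$
Both $a_n-\E a_n$ and $n^{-1}\sum_ie_i$ are $O_P(n^{-1/2})$ uniformly in $t$. So replacing $a_n$ by $\E a_n$ changes the right-hand side by $O_P(n^{-1})$. What remains is a degenerate $V$-statistic with a square integrable kernel, which is also $O_P(n^{-1})$.

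Together with part 2, this gives $\tilde\beta_n-\beta_0=B^{-1}n^{-1}\sum_i\tilde\psi_i+o_P(n^{-1/2})$, and the central limit theorem applies.
\end{proof}

We now let the errors grow.
\begin{enumerate}
\item[(vi)] $\Sigma=\sigma^2\Sigma_0$ with $\sigma\to\infty$, while $\Sigma_0,\beta_0,\lambda_0$ and the laws of $X$ and $C$ stay fixed.
\end{enumerate}
Then $\gamma$ is fixed and $\theta\to\infty$. Put
$$s=\theta^2,\qquad\varepsilon=\frac{e^{-\theta^2/8}}{\sqrt{2\pi}\,\theta},\qquad q(u)=\frac1{2\cosh(u/2)} .$$
The number $\varepsilon$ is the $N(0,s)$ density at $s/2$. We have $q(u)=\rho(u)e^{-u/2}=\rho(-u)e^{u/2}$, and
$$\int_\R q(u)\,du=\pi,\qquad\int_\R u^2q(u)\,du=\pi^3 .$$

\begin{thm}\label{large}
Assume (i)--(vi). Then $B$ is nonsingular for large $\sigma$, and
\begin{align*}
\tilde V&=\frac{\sqrt{2\pi}}{\pi^3}\,\theta^5e^{\theta^2/8}\Big(\kappa\,M_{1/2}^{-1}\gamma\gamma^TM_{1/2}^{-1}+o(1)\Big),\\
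V^{cor}&=\theta^4e^{\theta^2}\Big(\E\big[e^{2\xi}\Lambda_0(Y)^2\big]\,M_1^{-1}\gamma\gamma^TM_1^{-1}+o(1)\Big),
\end{align*}
where $\kappa=\frac12\E\big[e^{\xi/2}(\Lambda_0(Y)+\Lambda_0(Y)^2)\big]$.
\end{thm}
\begin{proof}
1. Put $u^\pm=\beta_0^TW^\pm$ and $\Pi=\mathrm{Id}-\gamma\beta_0^T$. Then $\Pi W^\pm=\Pi X+\Pi U$. The vector $\Pi U$ is centered and independent of $(u^\pm,X,Y,\Delta)$, and $\E\|\Pi U\|^2=O(s)$. Given $X$, the variable $u^\pm$ is $N(\xi\pm s/2,s)$, so
\begin{equation}\label{tail}
\E[f(u^\pm)\mid X]=\varepsilon\int_\R f(u)\,e^{\pm(u-\xi)/2}\,e^{-(u-\xi)^2/(2s)}\,du .
\end{equation}
Expanding the last exponential, we obtain
\begin{align*}
\E[\rho(u^-)\mid X]&=\varepsilon e^{\xi/2}\big(\pi+O((1+\xi^2)/s)\big),\\
\E[\rho(u^-)u^-\mid X]&=\varepsilon e^{\xi/2}\big(\pi^3\xi/s+O((1+\xi^4)/s^2)\big).
\end{align*}
Hence, uniformly in $t$,
$$\Pi\bar w=\Pi\bar x_{1/2}+O(s^{-1}),\qquad\beta_0^T\bar w=\pi^2s^{-1}\beta_0^T\bar x_{1/2}+O(s^{-2}),$$
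and therefore
$$\Pi B=\varepsilon\pi\big(\Pi M_{1/2}+O(s^{-1})\big),\qquad\beta_0^TB=\varepsilon\pi^3s^{-1}\big(\beta_0^TM_{1/2}+O(s^{-1})\big).$$
With $A=\Pi+\pi^{-2}s\gamma\beta_0^T$ this reads $AB=\varepsilon\pi(M_{1/2}+o(1))$. So $B$ is eventually nonsingular, and $B^{-1}=(AB)^{-1}A$.

2. By (\ref{tail}), $\E\|\Pi\tilde\psi\|^2=O(\varepsilon s)$. Consider the two terms of $\beta_0^T\tilde\psi$. Since $\rho(-u^+)\rho(u^-)\le e^{-s}$, the expectation of their product is $O(s^2e^{-s})=o(\varepsilon)$. Since $\rho(u)+\rho(-u)=1$ and $q$ is even, $\int u^2\rho(\pm u)q(u)\,du=\pi^3/2$. Thus (\ref{tail}) and dominated convergence give
$$\varepsilon^{-1}\E(\beta_0^T\tilde\psi)^2\to\frac{\pi^3}2\Big(\E\big[\Delta e^{-\xi/2}\big]+\E\big[e^{\xi/2}\Lambda_0(Y)^2\big]\Big)=\pi^3\kappa .$$
Here we used $\E[\Delta e^{-\xi/2}]=\E[e^{\xi/2}\Lambda_0(Y)]$. Consequently
$$A\,\E\tilde\psi\tilde\psi^TA^T=\pi^{-1}s^2\varepsilon\,(\kappa\gamma\gamma^T+o(1)),$$
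and the formula for $\tilde V$ follows.

3. The first term in (\ref{zeta}) has second moment $O(s)$. Shifting the normal density by $2\Sigma\beta_0$, we find that the second moment matrix of the second term is
\begin{equation}\label{second}
e^{s}\,\E\big[e^{2\xi}gg^T\big],\qquad g=\int_0^Y(X+U+s\gamma-\bar x_1)\,d\Lambda_0 .
\end{equation}
The leading part of $g$ is $s\gamma\Lambda_0(Y)$, which gives the formula for $V^{cor}$.
\end{proof}

\begin{cor}
Assume (i)--(vi). For every fixed $b\ne0$,
$$\frac{\log b^TI^{-1}b}{\theta^2}\to\frac18,\qquad\frac{\log b^T\tilde Vb}{\theta^2}\to\frac18,\qquad\frac{\log b^TV^{cor}b}{\theta^2}\to1 .$$
\end{cor}
\begin{proof}
The first two limits follow from Theorems \ref{low}, \ref{clt} and \ref{large}. For the third, the upper bound is in Theorem \ref{large}. The lower bound holds because the matrix (\ref{second}) is at least $e^s\,\E[e^{2\xi}\Lambda_0(Y)^2]\,\Sigma$.
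\end{proof}

\section{Exact asymptotics for a scalar covariate}

Theorems \ref{low} and \ref{large} leave a gap of $\theta^4$. We close it under one more condition.
\begin{enumerate}
\item[(vii)] $m=1$ and $X$ is bounded.
\end{enumerate}
In this section time is measured on the scale $\Lambda_0$. Put $a=\Lambda_0(\tau)$. Let $F$ be the law of $\Lambda_0(C)$, and let $G(t)=F([t,a])$. With $z=e^\xi$, define on $[0,a]$
$$S_\pm(t)=\E\big[z^{\pm1/2}e^{-zt}\big],\qquad\bar x(t)=\frac{\E[z^{1/2}e^{-zt}X]}{S_+(t)},\qquad v(t)=\E\big[z^{1/2}e^{-zt}(X-\bar x(t))^2\big],$$
and the quadratic forms
\begin{equation}\label{forms}
\En_\pm(f)=\int_0^a\frac{f'^2}{|S_\pm'|}\,G\,dt+\int_{[0,a]}\frac{f^2}{S_\pm}\,dF .
\end{equation}
By (v), both forms are equivalent to the squared norm of the Sobolev space $H^1[0,a]$. Hence
$$\|f\|_-^2=\min\{\En_-(g):g'=f\},\qquad\|f\|_+^2=\En_+(f)$$
define Hilbert norms equivalent to those of $L^2[0,a]$ and $H^1[0,a]$, respectively. The embedding $H^1\subset L^2$ is compact. So there is an orthonormal basis $(\chi_j)$ of $(L^2,\|\cdot\|_-)$ that is also an orthogonal basis of $(H^1,\|\cdot\|_+)$. Put
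$$\nu_j=\|\chi_j\|_+^2,\qquad v_j=\langle v,\chi_j\rangle_-,\qquad J=\sum_j\sqrt{\nu_j}\,v_j^2 .$$
We have $\inf_j\nu_j>0$. Since $v$ is smooth and positive, $0<J<\infty$.

For example, if $C\equiv\tau$, then $\|f\|_-^2=\int_0^af^2/S_+$, and $(\nu_j,\chi_j)$ are the eigenpairs of the Sturm--Liouville problem
$$\Big(\frac{\chi'}{S_+'}\Big)'=\frac{\nu\chi}{S_+},\qquad\chi'(0)=0,\qquad\frac{\chi'(a)}{S_+'(a)}=\frac{\chi(a)}{S_+(a)} .$$
In general, $J$ is the squared norm of $v$ in the interpolation space halfway between the two norms. Part 4 of the next proof uses the classical quadratic $K$-functional for this space \cite{BL}.

\begin{thm}\label{exact}
Assume (i)--(vii). Then
$$I\sim\frac{\pi^3}{\sqrt{2\pi}}\,\beta_0^2\,J\,\theta^{-5}e^{-\theta^2/8}.$$
Consequently $\tilde VI\to\kappa J/M_{1/2}^2<\infty$, whereas $V^{cor}I$ has exact order $\theta^{-1}e^{7\theta^2/8}$.
\end{thm}
\begin{proof}
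The last sentence follows from the first by Theorem \ref{large}. Replacing $X,W,\beta$ by $\beta_0X,\beta_0W,\beta/\beta_0$ multiplies $I$ by $\beta_0^2$ and $J$ by $\beta_0^4$. The time change $\Lambda_0$ is bi-Lipschitz and leaves $I$ unchanged. So we may assume that $\beta_0=1$, $\Lambda_0(t)=t$ and $U\sim N(0,s)$, and we must prove that $s^2I/\varepsilon\to\pi^3J$. Constants $K$ do not depend on $s$, nor on the variables $u$ and $k$ introduced next.

\smallskip
1. \emph{Decomposition along a lattice.} Write the values of $W$ as
$$w_k=u+(k-\tfrac12)s,\qquad|u|<s/2,\quad k\in\mathbb Z .$$
Let $\varphi$ be the $N(0,s)$ density, and put $\omega=\exp\big((uX-X^2/2)/s\big)$. Then $1/K\le\omega\le K$ and
$$\varphi(w_k-X)=\varphi(w_k)z^{k-1/2}\omega,\qquad\varphi(w_0)=\varepsilon e^{u/2-u^2/(2s)},\qquad\varphi(w_1)=\varepsilon e^{-u/2-u^2/(2s)}.$$

For $f\in H^1$, let $Q[f]$ be the signed measure on $[0,a]\times\{0,1\}$ that equals $-f'(y)G(y)\,dy$ on $\{\delta=1\}$ and $f(y)F(dy)$ on $\{\delta=0\}$. The law of $(Y,\Delta)$ given $X$ is $Q[e^{-z\,\cdot}]$. Put $S_k(t)=\E[\omega z^{k-1/2}e^{-zt}]$, and define $\En_k$ by (\ref{forms}) with $S_k$ in place of $S_\pm$. Then
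$$\En_k(f)=\int\Big(\frac{dQ[f]}{dQ[S_k]}\Big)^2dQ[S_k]\le K^{|k|+1}\|f\|_{C^1}^2 .$$
As $s\to\infty$, we have $S_0\to S_-$ and $S_1\to S_+$ in $C^1$, uniformly for bounded $u$.

For $\psi\in L^2$ and fixed $u$, define
$$\Gamma_k(f)=\varphi(w_k)\int\psi(\cdot,w_k)\,dQ[f],\qquad\|\psi\|_u^2=\sum_k\varphi(w_k)\int\psi(\cdot,w_k)^2\,dQ[S_k].$$
Then $\E\psi^2=\int\|\psi\|_u^2\,du$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fib}
\Big(\sum_k|\Gamma_k(f_k)|\Big)^2\le\|\psi\|_u^2\sum_k\varphi(w_k)\En_k(f_k).
\end{equation}
Furthermore,
\begin{equation}\label{mean}
\E[\psi\mid X]=\int\omega z^{-1/2}\sum_k\Gamma_k(z^ke^{-z\,\cdot})\,du .
\end{equation}

For continuous $f$, multiplying the measure $Q[e^{-z\,\cdot}]$ by $\int f\,d\M$ gives $Q[-ze^{-z\,\cdot}\int_0^\cdot f]$. Therefore, for Lipschitz $c$,
\begin{equation}\label{sig}
\E\Big[\psi\int(X-c)\,d\M\Big]=\int\sum_k\Gamma_k(g_k)\,du,\qquad g_k(t)=-\E\Big[\omega z^{k+1/2}e^{-zt}\int_0^t(X-c)\Big].
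\end{equation}
Differentiation gives
\begin{equation}\label{mu}
-g_0'-g_1=\mu,\qquad\mu(t):=\E\big[\omega z^{1/2}e^{-zt}(X-c(t))\big].
\end{equation}

\smallskip
2. \emph{Lower bound on $I$.} Fix $j_0$ and $r>0$. For $j\le j_0$ put
$$\alpha_j(u)=v_j\sqrt{\nu_j}\;y\,q(y)1_{\{|y|\le r\}},\qquad y=u-\log\nu_j .$$
Then $\int\alpha_j=0$, and for large $s$ these functions are supported in $|u|<s/2$. Define a bounded functional on $L^2[0,a]$ by
$$\Phi_u(f)=\sum_{j\le j_0}\alpha_j(u)\,\langle\chi_j,fS_+/S_1\rangle_- .$$
Let $f_0$ and $f_1$ be the Riesz representers of $f\mapsto-\Phi_u(f')$ in $(H^1,\En_0)$ and of $f\mapsto-\Phi_u(f)$ in $(H^1,\En_1)$. They are piecewise continuous in $u$. Define $\psi$ by
$$\varphi(w_k)\psi(\cdot,w_k)=\frac{dQ[f_k]}{dQ[S_k]}\quad\text{for }k=0,1,\qquad\psi(\cdot,w_k)=0\quad\text{otherwise}.$$
Then $\Gamma_0(f)=-\Phi_u(f')$ and $\Gamma_1(f)=-\Phi_u(f)$. By (\ref{mean}), $\E_x\psi=0$ for all $x$.

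Put $\bar x_u(t)=\E[\omega z^{1/2}e^{-zt}X]/S_1(t)$, so that $\mu=S_1(\bar x_u-c)$. By (\ref{sig}) and (\ref{mu}),
$$\E\Big[\psi\int(X-c)\,d\M\Big]=\int\Phi_u(\mu)\,du=\sum_{j\le j_0}\int\alpha_j(u)\langle\chi_j,S_+(\bar x_u-c)\rangle_-\,du .$$
This does not depend on $c$, because $\int\alpha_j=0$. Hence $\psi\perp\T$. For bounded $u$ we have $\bar x_u=\bar x_0+uv/(sS_+)+O(s^{-2})$, and so
$$s\,\E\psi\dot\ell\to J':=\sum_{j\le j_0}\sqrt{\nu_j}\,v_j^2\int_{-r}^ry^2q(y)\,dy .$$

Next, $\|\psi\|_u^2=\En_0(f_0)/\varphi(w_0)+\En_1(f_1)/\varphi(w_1)$. The numbers $\En_0(f_0)$ and $\En_1(f_1)$ are the squared norms of the two functionals. They converge to $\sum\alpha_j^2$ and $\sum\alpha_j^2/\nu_j$, uniformly in $u$. Since
\begin{equation}\label{sech}
\big(e^{-u/2}+e^{u/2}/\nu\big)^{-1}=\sqrt\nu\,q(u-\log\nu),
\end{equation}
we get $\varepsilon\,\E\psi^2\to J'$. If $j_0$ is large, then $J'>0$, and (\ref{CS}) gives $\liminf s^2I/\varepsilon\ge J'$. Letting $j_0,r\to\infty$, we obtain
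$$\liminf s^2I/\varepsilon\ge\pi^3J .$$

\smallskip
3. \emph{Identities for the efficient score.} From now on $\psi=\ell^*$. By Lemma \ref{per}, (\ref{mean}) remains zero when $\psi$ is multiplied by any bounded function of $u$. So for almost every $u$ we have $\|\psi\|_u<\infty$ and
$$\sum_k\Gamma_k(z^ke^{-z\,\cdot})=0\qquad\text{for all rational }z>0 .$$
Fix such a $u$, and put $e_i(t)=(-t)^i/i!$. By (\ref{fib}) and the Gaussian decay of $\varphi(w_k)$,
\begin{equation}\label{abs}
\sum_{k\in\mathbb Z}\sum_{i\ge0}r^{|k|+i}|\Gamma_k(e_i)|<\infty\qquad\text{for all }r>0 .
\end{equation}
Thus the Laurent series $\sum_{k,i}z^{k+i}\Gamma_k(e_i)$ converges for all $z\neq0$ and vanishes identically. Its coefficients give
\begin{equation}\label{coef}
\sum_{k\le j}\Gamma_k(e_{j-k})=0\qquad\text{for every }j .
\end{equation}

Call a smooth function $d$ on $[0,a]$ \emph{admissible} if $\|d^{(k)}\|_\infty\le r^{k+1}$ for some $r$ and all $k\ge0$. Put $d_k=(-1)^kd^{(k)}$ for $k\ge0$, and $d_{k-1}(t)=-\int_0^td_k$ for $k\le0$. By Taylor's formula, $d_k=\sum_{j\ge\max(k,0)}d_j(0)e_{j-k}$, with convergence in $C^1$. Hence (\ref{abs}) and (\ref{coef}) imply
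\begin{equation}\label{chain}
\sum_k\Gamma_k(d_k)=0\qquad\text{for every admissible }d .
\end{equation}

\smallskip
4. \emph{Upper bound on $I$.} Fix a polynomial $b$, and put
$$c_1(t)=\frac{b(t)-\frac12\E\big[z^{1/2}e^{-zt}X^2(X-\bar x(t))\big]}{S_+(t)} .$$
The functions $\bar x$ and $c_1$ are infinitely differentiable. By Jackson's theorem \cite{DL}, their best polynomial approximations converge in $C^1$ faster than any power of the degree. So there is a polynomial $c$ of degree at most $\theta$ with
$$\|c-\bar x-c_1/s\|_{C^1}=O(\theta^{-3}).$$
We use this $c$ in (\ref{sig}) and (\ref{mu}). Then
$$\mu=\E\big[(\omega-1)z^{1/2}e^{-zt}(X-\bar x)\big]-S_1(c-\bar x).$$
Expanding $\omega$, we find
\begin{equation}\label{mulim}
\|\mu\|_{C^1}\le K(1+|u|)/s\quad\text{for }|u|<s/2,\qquad s\mu\to uv-b\ \text{ in }C^1\text{ for fixed }u .
\end{equation}
Markov's inequality \cite{DL} states that $\|h'\|_\infty\le(2l^2/a)\|h\|_\infty$ for a polynomial $h$ of degree $l$ on $[0,a]$. With the Leibniz rule, it shows that the $k$th derivatives of $g_0$ and $\mu$ are bounded by $(Ks)^{k+1}$. In particular, both functions are admissible.

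Let $f$ be one of the countably many functions
$$0,\qquad-\int_0^\cdot\mu,\qquad h/s\quad(h\text{ a polynomial with rational coefficients}),$$
and put $d=g_0-f$. Then $d$ is admissible, and by (\ref{mu}),
$$g_0-d_0=f,\qquad g_1-d_1=-(\mu+f').$$
Let $D_s(u)$ be the infimum of $\sum_k\varphi(w_k)\En_k(g_k-d_k)$ over these $f$. By (\ref{sig}), (\ref{chain}) and (\ref{fib}),
$$I=\int\sum_k\Gamma_k(g_k)\,du\le\int\|\psi\|_uD_s(u)^{1/2}\,du .$$
Since $\int\|\psi\|_u^2\,du=I$, it follows that
\begin{equation}\label{ID}
I\le\int_{-s/2}^{s/2}D_s(u)\,du .
\end{equation}

The terms with $k\notin\{0,1\}$ are negligible. Indeed, for each choice of $f$ we have $\|g_k-d_k\|_{C^1}\le(Ks)^{|k|+2}$, where $K$ may depend on $h$. Also $|w_k|\ge\max(k-1,-k)\,s$. So for large $s$ these terms sum to at most $s^Ke^{-s/2}$. This is $o(\varepsilon s^{-2}e^{-|u|/2})$, uniformly in $|u|<s/2$.

Take $f=0$ for $u\ge0$, and $f=-\int_0^\cdot\mu$ for $u<0$. In each case the term with the larger of the weights $\varphi(w_0),\varphi(w_1)$ vanishes. Thus (\ref{mulim}) gives the integrable majorant
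$$s^2D_s(u)/\varepsilon\le K(1+u^2)e^{-|u|/2}.$$
For fixed $u$, take $f=h/s$ instead. Then
$$\limsup_{s\to\infty}s^2D_s(u)/\varepsilon\le\inf_h\Big\{e^{u/2}\En_-(h)+e^{-u/2}\En_+(uv-b+h')\Big\}.$$
Polynomials with rational coefficients are dense in $H^2[0,a]$, so the infimum equals
$$\inf_{g\in H^1}\Big\{e^{u/2}\|g\|_-^2+e^{-u/2}\|uv-b+g\|_+^2\Big\}=\sum_j\sqrt{\nu_j}\,q(u-\log\nu_j)(uv_j-b_j)^2 ,$$
where $b_j=\langle b,\chi_j\rangle_-$. The last equality follows by minimizing each coordinate in the basis $(\chi_j)$ and using (\ref{sech}). Now (\ref{ID}) and Fatou's lemma give
$$\limsup s^2I/\varepsilon\le\pi^3J+\pi\sum_j\sqrt{\nu_j}\,(v_j\log\nu_j-b_j)^2 .$$

Since $v\in H^1$, we have $\sum\nu_jv_j^2<\infty$, and hence $\sum\sqrt{\nu_j}\,v_j^2\log^2\nu_j<\infty$. Polynomials are dense in $H^1$, so they approximate every finite combination of the $\chi_j$ in the weaker norm $(\sum\sqrt{\nu_j}\,b_j^2)^{1/2}$. The choice of $b$ therefore makes the last sum arbitrarily small. Together with part 2, this proves the theorem.
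\end{proof}

\section{Conclusion}

With finite follow-up and an unknown covariate distribution, normal measurement errors force the asymptotic variance in the Cox model to grow like $e^{\theta^2/8}$, up to a power of $\theta$. The corrected estimator pays $e^{\theta^2}$, and one Newton step with logistic weights brings it down to the optimal exponent. For a bounded scalar covariate, the information bound is a constant times $\theta^5e^{\theta^2/8}$. The new estimator attains this order, though we do not claim that it attains the constant. For $m>1$, our bounds place the power of $\theta$ between $1$ and $5$ and do not determine it.

All the results let $n\to\infty$ before the errors grow. They do not say how large $n$ must be for the lower bound to take effect, and this remains open.

\end{document}
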